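# How Wide a Window Is Needed to Estimate the Value of a Lipschitz Density?

Claude

*Autonomous unpublished manuscript*

A density $f$ is bounded by $a<4$ and has Lipschitz constant $b$ on $[-\frac18,\frac18]$, and $f(0)$ is to be estimated from $n$ observations under squared error loss. The best kernel estimator uses only the observations within a fixed multiple of $h=(a/(b^2n))^{1/3}$ of the origin. This article shows that no asymptotically minimax estimator can do the same: confining the data to $[-Lh,Lh]$ raises the limiting minimax risk for every fixed $L$. The increase, however, is smaller than any power of $1/L$. For large $L$, in units of $(ab/n)^{2/3}$, it lies between $\exp(-24L^2)$ and $\exp\{-c(L/\log L)^{3/5}\}$. The proof also shows that the minimax risk over all estimators is $\kappa(ab/n)^{2/3}+O((\log n)^{11}/n)$, where $\kappa$ is an absolute constant. For some $a,b$ the remainder is not $o(1/n)$.

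KEY WORDS: Density estimation; Least favorable subfamily; Minimax risk; Second-order asymptotics; White noise.

## 1. INTRODUCTION

### 1.1 Overview

Brown and Farrell (1990) bounded the minimax risk for estimating $f(0)$ when $f$ is bounded and Lipschitz near 0. Their treatment contains two ad hoc numbers. The first, $\frac18$, is the radius of the neighborhood on which smoothness is assumed. They noted that any radius of larger order than $n^{-1/3}$ would serve asymptotically. The second, 4.5, limits the height and width of the perturbations in their subfamily. They found that enlarging it did not change their asymptotic bound to two decimals.

For kernel estimators such choices soon cease to matter altogether, because the optimal kernel vanishes outside $[-3^{1/3}h,3^{1/3}h]$. This article asks whether they cease to matter for the minimax risk itself. Does a minimax estimator need observations that are arbitrarily many bandwidths away? If so, how much are they worth?

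Theorems 2.1 and 2.2 show that these observations are needed but are worth very little. To come within $\eta$ of the normalized limiting minimax risk, the number of bandwidths required is at least of order $(\log\eta^{-1})^{1/2}$ and at most of order $(\log\eta^{-1})^{5/3}\log\log\eta^{-1}$. In the limiting white noise problem the same bounds govern the width of a nearly least favorable subfamily.

Brown and Farrell also observed that their tabulated bounds approach their limits slowly. Since the upper and lower bounds have different limits, the table does not show how fast the minimax risk converges. Its relative error is shown here to be $O(n^{-1/3}(\log n)^{11})$, and the exponent $\frac13$ cannot be improved for all $a,b$.

### 1.2 Earlier Results

Sacks and Ylvisaker (1981) found the optimal kernel, whose maximum risk is asymptotically $3^{-1/3}(ab/n)^{2/3}$. Sacks and Strawderman (1982) showed, in a closely related problem, that nonlinear estimators do better. Brown and Farrell proved that the limiting ratio of the minimax risk to the kernel risk is at least .69, and reported the bound .85 from the method of Donoho and Liu (1991). More recent lower bounds for such functionals are due to Polyanskiy and Wu (2019), Takatsu and Kuchibhotla (2024), and Young (2026). For problems like the present one, these methods locate the minimax risk only to within a constant factor.

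The reduction of the first-order problem to white noise is familiar; see Low (1992), Donoho and Low (1992), and Nussbaum (1996). Ray and Schmidt-Hieber (2018) determined the Le Cam distance between the two models. For Lipschitz densities bounded away from 0 it has order $n^{-1/6}$, much larger than the relative error obtained here. I know of no earlier study of how the nonlinear minimax risk depends on the window.

### 1.3 Bounded Subfamilies

A difficult subfamily should have $f(0)$ close to $a$, where the variance is greatest. It should also give $f(0)$ a wide range. These requirements conflict, and the conflict affects the rate of convergence.

Restricting a normal mean to $[-T,T]$ lowers its minimax risk by about $\pi^2/T^2$ (Bickel 1981; Levit 1980). The limiting problem here is also translation invariant, so one might expect the same behavior. A range of $T$ standard errors below $a$ reduces the variance by a fraction of order $Tn^{-1/3}$. Balancing the two effects would suggest a relative error of order $n^{-2/9}$.

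Theorem 2.1 shows that this analogy fails. Over a Lipschitz class, bounding the parameter lowers the risk by less than any power of $1/T$.

### 1.4 The Method

Data on a buffer zone just outside the window are transformed into data from a different signal. The new signal is Lipschitz, agrees with the true one inside the window, and ends at a known value. An estimator designed for compactly supported signals can then be applied.

This transformation requires slightly more information than the buffer contains, but only in two directions. A signed kernel imitates the missing information, much as in extrapolation methods for measurement error (Cook and Stefanski 1994). It inflates a second moment by a bounded factor, which the convexity of the loss absorbs. Each additional buffer then removes a fixed fraction of the excess risk, as in the hole-filling iteration of Widman (1971).

## 2. MAIN RESULTS

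### 2.1 Constraints

Fix $0<a<4$ and $b>0$. Let $\mathfrak F_{a,b}$ be the class of probability densities on $\mathbf R$ with

$$f(x)\le a,\qquad |f(x)-f(y)|\le b|x-y|\qquad\text{for } |x|,|y|\le\tfrac18. \tag{2.1}$$

(The condition $a<4$ allows $f=a$ on this interval with mass to spare.) Put

$$h=\Big(\frac{a}{b^2n}\Big)^{1/3},\qquad \sigma=bh=\Big(\frac{ab}{n}\Big)^{1/3},\qquad \varepsilon=\frac\sigma a, \tag{2.2}$$

so that $nah=\varepsilon^{-2}$ and $1/n=\varepsilon^3a^2/b$. Let $r_n=r_n(a,b)$ be the minimax squared error risk for $f(0)$ over $\mathfrak F_{a,b}$, given a sample $X_1,\dots,X_n$. Let $r_n(L)$ be the same quantity when estimators may use only the observations that fall in $[-Lh,Lh]$.

In the limiting problem one observes $dY=g\,dt+dW$ on $\mathbf R$, with $W$ a two-sided Brownian motion, and estimates $g(0)$. Let $\mathcal G$ be the class of 1-Lipschitz functions, and let $\mathcal G_L$ consist of those that vanish outside $[-L,L]$. Define

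- $\rho^+(L)$, the minimax risk over $\mathcal G$ when only the data on $[-L,L]$ may be used;
- $\rho^-(L)$, the minimax risk over $\mathcal G_L$.

Clearly $\rho^+$ is nonincreasing, $\rho^-$ is nondecreasing, and $\rho^-(L)\le\rho^+(L')$ for all $L,L'$. The kernel $(1-|t|)^+$ shows that $\rho^+(1)\le\frac79$. Set $\kappa=\lim_{L\to\infty}\rho^+(L)$.

Inner products and norms of functions are those of $L^2$, and $\langle k,Y\rangle=\int k\,dY$. Estimators may be randomized; by Jensen's inequality this changes no minimax risk. The letters $K,c$ denote positive constants that may change from line to line. They are absolute, except in Sections 2.7 and 2.8, where they may depend on $a,b$.

### 2.2 Statement of the Theorems

**Theorem 2.1.** For $L\ge1$,

$$\rho^+(L)-\kappa\ge e^{-24L^2}\qquad\text{and}\qquad \kappa-\rho^-(L)\ge e^{-24L^2}. \tag{2.3}$$

For $L\ge2$,

$$\rho^+(L)-\rho^-(L)\le K\exp\{-c(L/\log L)^{3/5}\}. \tag{2.4}$$

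**Theorem 2.2.** Let $0<a<4$ and $b>0$ be fixed, and let $n\to\infty$.

(i) For each fixed $L\ge1$, $r_n(L)/\sigma^2\to\rho^+(L)>\kappa$.

(ii) The minimax risk satisfies

$$r_n=\kappa\Big(\frac{ab}{n}\Big)^{2/3}+O\Big(\frac{(\log n)^{11}}{n}\Big), \tag{2.5}$$

and so does $r_n(L_n)$ with $L_n=(\log n)^{11/6}$.

(iii) If $a^2>1056\,b$, then for at least one of the pairs $(a,b)$ and $(a/2,b/2)$ the remainder in (2.5) is not $o(1/n)$.

*Remark 2.1.* By Theorem 2.1, $\kappa$ is positive and is the minimax risk over $\mathcal G$ on the whole line. Every $g\in\mathcal G_T$ has $|g|\le T$. Hence the restriction $|g|\le T$ lowers that risk by at most $K\exp\{-c(T/\log T)^{3/5}\}$, as claimed in Section 1.3.

*Remark 2.2.* Suppose that $\frac18$ in (2.1) is replaced by $k(n)\in(0,\frac18]$. The minimax risk divided by $\sigma^2$ then tends to $\kappa$ if and only if $n^{1/3}k(n)\to\infty$. Thus the condition of Brown and Farrell is necessary for the minimax risk, although it is not necessary for the kernel risk. This is verified at the end of Section 2.7.

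### 2.3 Nearly Minimax Estimators

Call $D$ a *Bayes map with bound $B$* if

$$D(y)=\frac{\sum_j w_j\theta_je^{y_j}}{\sum_j w_je^{y_j}},$$

where the sums are finite, $w_j>0$, and $|\theta_j|\le B$. Let $\mathcal G^\circ$ be the class of 1-Lipschitz functions on $[-L,L]$ with integral 0. Its members satisfy $|u|\le L$ and $|u(0)|\le L/2$. Write $\bar g$ for the mean of $g$ over $[-L,L]$, and put $\bar Y=(2L)^{-1}\int_{-L}^L dY$.

**Lemma 2.1.** Let $L\ge1$ and $\eta>0$, and let only the data on $[-L,L]$ be available.

(a) There are $u_j\in\mathcal G^\circ$ and a Bayes map $D$ with bound $L/2$ such that $d=D((\langle u_j,Y\rangle)_j)$ satisfies

$$E_u(d-u(0))^2\le\rho^+(L)-\frac1{2L}+\eta,\qquad u\in\mathcal G^\circ. \tag{2.6}$$

The estimator $\bar Y+d$ has risk at most $\rho^+(L)+\eta$ on $\mathcal G$.

(b) Some estimator bounded by $L$ has risk at most $\rho^-(L)+\eta$ on $\mathcal G_L$.

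(c) There are finitely supported priors on $\mathcal G$ and on $\mathcal G_L$ with Bayes risks at least $\rho^+(L)-\eta$ and $\rho^-(L)-\eta$, respectively.

*Proof.* Consider a class that is compact in the uniform norm on $[-L,L]$. Estimators with a common bound have equicontinuous risk functions on it, because the total variation distance between the laws for $g$ and $g'$ is at most $\|g-g'\|$.

On a finite net of the class there are a minimax rule and a least favorable prior (Ferguson 1967, chap. 2). The laws are mutually absolutely continuous, so this rule is the posterior mean. For a sufficiently fine net, both its maximum risk over the class and its Bayes risk are within $\eta$ of the minimax risk of the class. This proves the assertions about $\mathcal G_L$.

Apply the same argument to $\mathcal G^\circ$, whose minimax risk will be called $\rho^\circ$, to obtain $d$. Since $\bar Y\sim N(\bar g,1/(2L))$ is independent of $d$, the risk of $\bar Y+d$ on $\mathcal G$ is at most $1/(2L)+\rho^\circ+\eta$.

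Conversely, give $\bar g$ and $u=g-\bar g$ independent finitely supported priors. The likelihood factors, so the two Bayes risks add. They can be made arbitrarily close to $1/(2L)$ and $\rho^\circ$. Hence $\rho^+(L)=1/(2L)+\rho^\circ$, and the remaining assertions follow. ∎

### 2.4 No Bounded Window Suffices

**Lemma 2.2.** Let $k\in L^2$ have compact support, and let $\delta$ have finite risk on a class $\mathcal H\subset\mathcal G$. Suppose that, for all $g\in\mathcal H$,

$$|\langle k,g\rangle|\le B,\qquad E_{g+k}\delta\ge g(0)+1,\qquad E_{g-k}\delta\le g(0)-1.$$

Then for some $t>0$ the risk of $\delta-t\sinh\langle k,Y\rangle$ is less than that of $\delta$ by at least $\exp(-2B-\|k\|^2)$, at every $g\in\mathcal H$.

*Proof.* Put $Z=\langle k,Y\rangle$, $\mu=\langle k,g\rangle$, and $v=\|k\|^2$. The Cameron–Martin formula gives

$$E_g[(\delta-g(0))e^{\pm Z}]=e^{\pm\mu+v/2}\,(E_{g\pm k}\delta-g(0)).$$

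Therefore $E_g[(\delta-g(0))\sinh Z]\ge e^{v/2}$. Also $E_g\sinh^2Z\le e^{2B+2v}$. Take $t=e^{-2B-3v/2}$ and expand the square. ∎

*Proof of (2.3).* Let $\delta$ use only $[-L,L]$ and have risk at most $\rho^+(L)+\eta\le1$ on $\mathcal G$. Its bias is then at most 1 in absolute value. Let $k$ equal 2 on $[-L,L]$, $-2$ on $L<|t|\le2L$, and 0 elsewhere. On the window, $g\pm k$ agrees with $g\pm2\in\mathcal G$. So Lemma 2.2 applies with $\mathcal H=\mathcal G$, $B=4L^2$, and $\|k\|^2=16L$. Letting $\eta\to0$ gives

$$\kappa\le\rho^+(2L)\le\rho^+(L)-e^{-8L^2-16L}.$$

Next let $\delta$ have risk at most $\kappa+\eta\le1$ on $\mathcal G$, and let $k(t)=\min\{2,(L+2-|t|)^+\}$. If $g\in\mathcal G_L$, then $g\pm k\in\mathcal G$. So the lemma applies with $\mathcal H=\mathcal G_L$, $B=2L^2$, and $\|k\|^2\le8L+6$. Hence $\rho^-(L)\le\kappa-e^{-4L^2-8L-6}$. ∎

### 2.5 Changing the Signal on a Buffer

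Fix $s\ge1$ and an integer $N\ge3$. Let $\alpha=2^{-J}$ be the largest power of $\frac12$ not exceeding $1/(4N\log^3N)$. Put

$$\alpha_0=\alpha,\qquad \alpha_j=2^{j-1}\alpha\quad(1\le j\le J),\qquad \ell_j=(8N/\alpha_j)^{1/3},$$

and let $\ell=\sum_{j=0}^J\ell_j$ and $s'=s+\ell$. Then

$$\sum_j\alpha_j=1,\qquad \sqrt{2N}\le\ell\le6\ell_0\le24N^{2/3}\log N. \tag{2.7}$$

The *buffer* is the set $s\le|t|\le s'$.

Let $U\in\mathbf R^2$ consist of the integrals of $dY$ over the two intervals $\pm[s,s+\ell_0]$, each divided by $\sqrt{\ell_0}$. Thus $U\sim N(\mu,I)$, where $\mu=\mu(g)$. Let $V$ be the orthogonal component of the data on $[-s',s']$. It is independent of $U$ and includes the data on $[-s,s]$.

In the *sharpened experiment* one observes $V$ and, in place of $U$, an independent

$$U'\sim N(\mu,(1+4\alpha)^{-1}I).$$

**Lemma 2.3.** In the sharpened experiment there is a randomized estimator $\delta_1$ such that, for every $g\in\mathcal G$,

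$$E(\delta_1-g(0))^2\le\rho^-(2s')+Ks'^2e^{-N/3},$$

and $|\delta_1-g(0)|\le3s'+|Z_1|$ for a standard normal variable $Z_1$.

*Proof.* The two halves of the buffer are treated alike. On either half use the coordinate $x=|t|-s\in[0,\ell]$, and regard $g$ as a function of $x$.

*Step 1: the new signal.* Divide $[0,\ell]$ into consecutive intervals $I_0,\dots,I_J$ of lengths $\ell_0,\dots,\ell_J$. Let $\bar g_j$ be the mean of $g$ on $I_j$. Let $\lambda$ be continuous, with $\lambda(0)=0$ and slope $\alpha_j/\ell_j$ on $I_j$. Then $\lambda(\ell)=1$, and $\lambda\ge\alpha_j$ on $I_j$ for $j\ge1$.

Define $Ag=(1-\lambda)g$ outside $I_0$, and

$$Ag(x)=(1-\lambda(x))g(x)+\frac{\alpha}{\ell_0}\int_0^xg-\alpha\Big(\frac x{\ell_0}\Big)^2\bar g_0,\qquad x\in I_0 .$$

For independent standard normal $\xi_j$ put

$$m_j=\bar g_j+(\alpha_j\ell_j)^{-1/2}\xi_j .$$

Let $q$ be the continuous function that equals $\alpha(x/\ell_0)^2m_0$ on $I_0$ and has slope $\alpha_jm_j/\ell_j$ on $I_j$ for $j\ge1$.

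The function $\tilde g=Ag+q$ is continuous. It agrees with $g$ at $x=0$ and equals $\sum_j\alpha_jm_j$ at $x=\ell$. Almost everywhere,

$$\tilde g'=\begin{cases}(1-\lambda)g'+\lambda\cdot 2(m_0-\bar g_0)/\ell_0&\text{on } I_0,\\[2pt] (1-\lambda)g'+\alpha_j(m_j-g)/\ell_j&\text{on } I_j,\ j\ge1.\end{cases} \tag{2.8}$$

Let $\Omega$ be the event that $|\xi_j|\le\sqrt{2N}$ for all $j$, on both halves. Its complement has probability at most $4(J+1)e^{-N}$. On $\Omega$ we have $|m_j-\bar g_j|\le\ell_j/2$, and hence $|m_j-g|\le\ell_j$ on $I_j$. It follows from (2.8) that $|\tilde g'|\le1$ on $\Omega$.

*Step 2: the information required.* In this step $g$ is any square integrable function. For $j\ge1$, we have $(1-\lambda)^2\le1-\alpha_j$ on $I_j$, and so

$$\int_{I_j}(Ag)^2+\alpha_j\ell_j\bar g_j^2\le\int_{I_j}g^2. \tag{2.9}$$

To treat $I_0$, rescale it to $[0,1]$ and put $\gamma(x)=g(\ell_0x)$ and $Q=\int_0^1x\gamma^2$. Then $Ag$ becomes $\gamma-\alpha R$, where

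$$R=x\gamma-\int_0^x\gamma+x^2\bar g_0=x\gamma+\int_x^1\gamma-(1-x^2)\bar g_0 .$$

The first expression, together with $|\int x^2\gamma|\le\frac12\sqrt Q$, gives

$$\langle\gamma,R\rangle=Q-\tfrac12\bar g_0^2+\bar g_0\int_0^1x^2\gamma\ge\tfrac34(Q-\bar g_0^2).$$

The second, together with $(\int_x^1\gamma)^2\le Q\log(1/x)$, gives $\|R\|^2\le6Q+3\bar g_0^2$. Since $\alpha\le\frac14$, it follows that $\|\gamma-\alpha R\|^2\le\|\gamma\|^2+3\alpha\bar g_0^2$. Therefore

$$\int_{I_0}(Ag)^2+\alpha\ell_0\bar g_0^2\le\int_{I_0}g^2+4\alpha\ell_0\bar g_0^2. \tag{2.10}$$

Let $Tg$ consist of the function $Ag$ and the numbers $\sqrt{\alpha_j\ell_j}\,\bar g_j$, for both halves. Let $P$ be the invertible operator on $L^2$ of the buffer that multiplies the two coordinates $\mu$ by $\sqrt{1+4\alpha}$ and fixes their orthogonal complement. Summing (2.9) and (2.10) gives $\|Tg\|\le\|Pg\|$. Thus $C=TP^{-1}$ is a contraction.

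*Step 3: the estimator.* The sharpened experiment provides an observation of $Pg$ in standard white noise. Apply $C$ and add independent Gaussian noise with covariance $I-CC^*$. The result is an observation of $Tg$ in standard white noise. In other words, one obtains the $m_j$ and an independent white noise observation of $Ag$.

Add $q\,dt$, which is known, to the latter, and keep the original data on $[-s,s]$. This produces

$$d\tilde Y=\tilde g\,dt+d\tilde W\quad\text{on }[-s',s'].$$

Here $\tilde g=g$ on $[-s,s]$, and the Brownian motion $\tilde W$ is independent of the $m_j$.

The end values $M_\pm=\tilde g(\pm s')$ are known. Put $M=(M_++M_-)/2$. Extend $\tilde g$ linearly to the value $M$ at $\pm2s'$, keep it constant thereafter, and simulate the data on the added intervals. On $\Omega$ we have $|M_+-M_-|\le2s'$, so $\tilde g-M\in\mathcal G_{2s'}$.

Apply the estimator of Lemma 2.1(b), with $L=2s'$ and $\eta=e^{-N}$, to $d\tilde Y-M\,dt$. Add $M$ and call the result $\delta_1$. Given the $m_j$, its risk on $\Omega$ is at most $\rho^-(2s')+e^{-N}$.

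Finally, $M$ is normal with variance at most 1, and its mean is an average of values of $g$ on $[-s',s']$. Since $|\delta_1-M|\le2s'$, it follows that $|\delta_1-g(0)|\le3s'+|Z_1|$. By the Cauchy–Schwarz inequality the complement of $\Omega$ contributes at most $Ks'^2e^{-N/3}$ to the risk. ∎

### 2.6 The Upper Bound

The next lemma dispenses with the sharpening.

**Lemma 2.4.** There is an absolute constant $\tau\in(0,1)$ such that, for all $s,N$ as above,

$$\rho^+(s')\le(1-\tau)\rho^+(s)+\tau\rho^-(2s')+Ks'^2e^{-N/9}. \tag{2.11}$$

*Proof.* Let $\delta_0$ be the estimator of Lemma 2.1(a) with $L=s$ and $\eta=e^{-N}$. Its error $e_0=\delta_0-g(0)$ depends only on $V$. It satisfies $Ee_0^2\le1$ and $|e_0|\le s+|Z_0|$, with $Z_0$ standard normal.

From now on let $V$ also include the auxiliary randomization in $\delta_1$. Let $\psi=\psi(U',V)$ be $\delta_1-\delta_0$ truncated to $[-6s',6s']$. Truncation occurs only if $\max(|Z_0|,|Z_1|)>s'$, which by (2.7) has probability at most $4e^{-N}$. As $\delta_0+\psi$ lies between $\delta_0$ and $\delta_1$,

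$$E(e_0+\psi)^2\le\rho^-(2s')+Ks'^2e^{-N/3}. \tag{2.12}$$

Take the signed measure $\nu$ of Lemma A.1 (see the Appendix) with $1-\beta=(1+4\alpha)^{-1}$. This is permitted because $\beta\le4\alpha$. Define

$$\tilde\psi=\int\psi(U+z,V)\,\nu(dz).$$

This is a statistic in the original experiment on $[-s',s']$.

Given $V$, the mean of $\tilde\psi$ is $\int\psi(\mu+z,V)(\nu*\phi_1)(z)\,dz$. Hence (A.1) gives

$$|Ee_0\tilde\psi-Ee_0\psi|\le Ks'e^{-N/9}.$$

Also $\tilde\psi^2\le\|\nu\|\int\psi(U+z,V)^2|\nu|(dz)$. Hence (A.2) gives

$$E\tilde\psi^2\le K_0E\psi^2+Ks'^2e^{-N/9}$$

with an absolute constant $K_0>1$. Put $\tau=1/K_0$. Apart from a term $Ks'^2e^{-N/9}$, the risk of $\delta_0+\tau\tilde\psi$ is at most

$$Ee_0^2+2\tau Ee_0\psi+\tau E\psi^2=(1-\tau)Ee_0^2+\tau E(e_0+\psi)^2 .$$

This holds for every $g\in\mathcal G$, and (2.12) completes the proof. ∎

*Proof of (2.4).* It suffices to consider large $L$. Take $N=\lfloor c(L/\log L)^{3/5}\rfloor$. If $c$ is small enough, (2.7) gives $2(1+N\ell)\le L$.

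Apply (2.11) with $s=1+i\ell$ for $i=0,\dots,N-1$. Each time $\rho^-(2s')\le\rho^-(L)$. So the numbers $x_i=\rho^+(1+i\ell)-\rho^-(L)$ satisfy

$$x_0\le1,\qquad x_{i+1}\le(1-\tau)x_i+KL^2e^{-N/9}.$$

Thus $\rho^+(L)-\rho^-(L)\le x_N\le(1-\tau)^N+KL^2e^{-N/9}$, which gives (2.4). ∎

### 2.7 The Density Problem

**Lemma 2.5.** If $L\ge1$ and $\varepsilon L^6\le c$, then

$$\rho^-(L)-K\varepsilon L^6\le r_n/\sigma^2\le r_n(L)/\sigma^2\le\rho^+(L)+K\varepsilon L^6. \tag{2.13}$$

The estimator giving the last inequality requires (2.1) only on $[-Lh,Lh]$. For fixed $L$, $\liminf r_n(L)/\sigma^2\ge\rho^+(L)$.

*Proof of the upper bound.* For small $c$ we have $Lh\le\frac18$. On $[-L,L]$ put $g(t)=f(ht)/\sigma$, and write $g=\bar g+u$. Then $u\in\mathcal G^\circ$ and $\vartheta=\varepsilon\bar g\in[0,1]$.

Take $D$ and $u_j$ ($j\ge1$) from Lemma 2.1(a) with $\eta=\varepsilon$, and put $u_0=1/(2L)$. Set all of the $u_j$ equal to 0 outside $[-L,L]$, and let

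$$S_j=\varepsilon\sum_{i=1}^nu_j(X_i/h).$$

Direct calculation gives

$$ES_j=\langle u_j,g\rangle,\qquad \operatorname{cov}(S_j,S_k)=\varepsilon\int u_ju_kg-\frac1n\langle u_j,g\rangle\langle u_k,g\rangle .$$

In particular $ES_0=\bar g$ and $\operatorname{var}S_0\le1/(2L)$. For $j,k\ge1$, with $\Gamma_{jk}=\langle u_j,u_k\rangle$,

$$ES_j=\langle u_j,u\rangle,\qquad \operatorname{cov}(S_j,S_k)=\vartheta\Gamma_{jk}+O(\varepsilon L^4),\qquad \operatorname{cov}(S_0,S_j)=O(\varepsilon L^2).$$

Each summand is at most $\varepsilon L$ in absolute value, and the expected number of observations in the window is at most $2L\varepsilon^{-2}$. So the third moment in Lemma A.2 satisfies $M_3\le2\varepsilon L^4$.

The unknown variance factor $\vartheta$ is handled by smoothing. Let $Z\sim N(0,\Gamma)$, $D_v(y)=ED(y+\sqrt v\,Z)$, and $S=(S_j)_{j\ge1}$. The estimator is

$$\sigma\{S_0+D_{\hat v}(S)\},\qquad \hat v=(1-\varepsilon S_0)^+ .$$

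The heat equation and Lemma A.2(a) give $|\partial D_v/\partial v|\le KL^4$. Also $|\hat v-(1-\vartheta)|\le\varepsilon|S_0-\bar g|$. Replacing $\hat v$ by $v=1-\vartheta$ therefore changes the normalized root mean squared error by at most $K\varepsilon L^4$.

After this replacement the normalized risk is

$$\operatorname{var}S_0+2\operatorname{cov}(S_0,D_v(S))+E(D_v(S)-u(0))^2 .$$

By Lemma A.2(c) the middle term is $O(\varepsilon L^5)$. By Lemma A.2(b) the last term is within $K\varepsilon L^6$ of

$$E\{D_v(ES+\sqrt\vartheta\,Z)-u(0)\}^2\le E\{D(ES+Z)-u(0)\}^2 .$$

Here Jensen's inequality and $v+\vartheta=1$ were used. The right side is the risk in (2.6), which proves the last inequality in (2.13).

*Proof of the lower bounds.* Take either prior from Lemma 2.1(c), with atoms $g_j$. Make the $g_j$ constant on each side of $[-L,L]$, and let $B\ge L$ be a bound for them. For the prior on $\mathcal G_L$, take $B=L$. Assume that $\varepsilon B$ is small. Inner products in this part are over $[-L,L]$.

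Put $a_0=a-\sigma B$ and

$$f_j(x)=a_0+\sigma g_j(x/h),\qquad |x|\le\tfrac18,$$

and spread the remaining mass uniformly on $[1,2]$. Then $f_j\in\mathfrak F_{a,b}$. Let $f_0$ correspond to the zero function.

For the prior on $\mathcal G_L$ use the full sample. For the prior on $\mathcal G$, which is used to bound $r_n(L)$, merge all points outside $[-Lh,Lh]$ into one cell. In either case write $1+x_j$ for the likelihood ratio of one observation with respect to $f_0$.

On the window, $x_j=\varepsilon g_j(\cdot/h)/(1-\varepsilon B)$. Elsewhere $x_j$ vanishes, except on one cell of $f_0$-probability $p\ge1-a/4$. On that cell

$$x_j=-\frac{\sigma h}{p}\int_{-L}^Lg_j=O(\varepsilon^2B^2).$$

Therefore

$$E_0x_j=0,\qquad nE_0x_jx_k=\langle g_j,g_k\rangle+O(\varepsilon B^4),\qquad nE_0\max_j|x_j|^3=O(\varepsilon B^4).$$

Let $\Lambda_j=\sum_i\log(1+x_j(X_i))$. Expanding the logarithm shows that, under $f_k$,

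$$E\Lambda_j=\langle g_j,g_k\rangle-\tfrac12\|g_j\|^2+O(\varepsilon B^4),\qquad \operatorname{cov}(\Lambda_i,\Lambda_j)=\langle g_i,g_j\rangle+O(\varepsilon B^4),$$

and $M_3=O(\varepsilon B^4)$. The leading terms are the moments, under $g_k$, of the white noise log-likelihood ratios.

In both models the posterior mean of $g(0)$ is the same Bayes map $D$, with bound $B$, applied to the log-likelihood ratios. Apply Lemma A.2(b) to $(D-g_k(0))^2$ and average over $k$. The two normalized Bayes risks differ by at most $K\varepsilon B^6$.

For the prior on $\mathcal G_L$, letting $\eta\to0$ gives the first inequality in (2.13). For the prior on $\mathcal G$, letting $n\to\infty$ and then $\eta\to0$ gives the final assertion. ∎

*Proof of Theorem 2.2(i) and (ii).* Part (i) follows from Lemma 2.5 and (2.3). For (ii), take $L=(\log n)^{11/6}$ in (2.13). By (2.4), both $\rho^+(L)$ and $\rho^-(L)$ differ from $\kappa$ by less than any power of $1/n$. Since $\sigma^2\varepsilon=b/n$, (2.5) follows. ∎

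To verify Remark 2.2, suppose that (2.1) is imposed only on $[-Lh,Lh]$. The upper bound in Lemma 2.5 still applies. In the lower bound, all mass outside the window may now be placed uniformly on $[1,2]$, so that the merged data are sufficient. The normalized minimax risk therefore tends to $\rho^+(L)$. The remark follows because the class grows as $k(n)$ decreases.

### 2.8 The Order of the Remainder

*Proof of Theorem 2.2(iii).* Put $n'=2n-\lceil n^{3/5}\rceil$ and $n_0=\lceil n^{1/2}\rceil$. It will be shown that

$$r_n(a,b)\le4r_{n'}(a/2,b/2)-\frac{a^2/32-33b}{n}+o(1/n). \tag{2.14}$$

This suffices, because $4\kappa(ab/(4n'))^{2/3}=\kappa\sigma^2+o(1/n)$.

Let $\delta'$ be a bounded estimator for sample size $n'$ whose maximum risk on $\mathfrak F_{a/2,b/2}$ is $r'\le r_{n'}(a/2,b/2)+n^{-2}$. By (2.5), $4r'\sim\kappa\sigma^2$, so $4r'\le\sigma^2$ for large $n$.

For the moment suppose that unlimited observations from $f\in\mathfrak F_{a,b}$ are available. Draw $p$ uniformly from $[\frac12-8\varepsilon,\frac12]$. Form a sample of size $n'$ whose members are, independently, a fresh observation with probability $p$ and a uniform point of $[1,2]$ otherwise. Given $p$, its density belongs to $\mathfrak F_{a/2,b/2}$ and equals $pf(0)$ at 0. Apply $\delta'$ to it. Its bias $\beta(p)$ satisfies $|\beta(p)|\le\sigma/2$.

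Let $H$ be the number of fresh observations used, and put $Z=(H-n'p)/(1-p)$. Then $EZ^2\le2n$. Since $Z/p$ is the binomial score,

$$E[(\delta'/p-f(0))Z\mid p]=f(0)+\beta'(p).$$

The average of the right side over $p$ is at least $f(0)-\sigma/(8\varepsilon)=f(0)-a/8$. If $f(0)\ge3a/8$ and $n$ is large, the estimator $\delta'/p-aZ/(8n)$ therefore has risk at most

$$\frac{4r'}{(1-16\varepsilon)^2}-\frac{a^2}{16n}+\frac{a^2}{32n}\le4r'+\frac{33b-a^2/32}{n}. \tag{2.15}$$

Truncate this estimator to $[0,a]$. By Hoeffding's inequality, $\Pr(H>n-n_0)\le\exp(-cn^{1/5})$. So $n-n_0$ observations suffice, at an additional cost of $o(1/n)$.

Small values of $f(0)$ require a second estimator. Use that of Lemma 2.5 with sample size $n-n_0$, with $3a/4$ in place of $a$, and with a large fixed $L$. Truncate it also to $[0,a]$. If $f(0)\le5a/8$, its hypotheses hold on its window for large $n$. Its risk is then at most

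$$(3/4)^{2/3}\{\rho^+(L)+o(1)\}\sigma^2\le.9\kappa\sigma^2,$$

which is eventually less than the right side of (2.15).

Finally, use the other $n_0$ observations to form a histogram estimate on $[-w,w]$, where $w=\min\{\frac18,a/(16b)\}$. It is within $a/8$ of $f(0)$ except with probability at most $2\exp(-cn^{1/2})$. Choose the first estimator if it exceeds $a/2$, and the second otherwise. This choice is independent of both estimators, and (2.14) follows. ∎

### 2.9 What Is Not Determined

The bounds (2.3) and (2.4) do not match. They show that the required number of bandwidths lies between two powers of $\log\eta^{-1}$, but they do not identify the power. No attempt has been made to minimize the power of $\log n$ in (2.5), and it has not been shown that any logarithm is needed. The constant $\kappa$ is not evaluated, and the other constants are too crude for numerical use at moderate sample sizes.

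## APPENDIX: TWO APPROXIMATION LEMMAS

The first lemma constructs a signed kernel that removes a small amount of Gaussian noise. Let $\phi_v$ denote the $N(0,vI)$ density, and let $\|\nu\|$ denote total variation.

**Lemma A.1.** Let $N\ge3$ be an integer, and let $0<\beta\le1/(N\log^3N)$. There are a signed measure $\nu$ on $\mathbf R^2$ and a function $\chi\ge0$ such that

$$\|\nu\|\le K,\qquad \|\nu*\phi_1-\phi_{1-\beta}\|_1\le Ke^{-N/9}, \tag{A.1}$$

$$|\nu|*\phi_1\le K\phi_{1-\beta}+\chi,\qquad \|\chi\|_1\le Ke^{-N/9}. \tag{A.2}$$

*Proof.* It suffices to work on $\mathbf R$, since these properties pass to $\nu\times\nu$ with larger constants. Let $p$ be the real even function with Fourier transform

$$\hat p(\omega)=\tfrac12\omega^2\{1-\tanh^{2N}(\omega/\sqrt N)\}.$$

In the strip $|\operatorname{Im}w|\le\pi/4$ one has $|\tanh w|\le1$ and $|1-\tanh^2w|\le4e^{-2|\operatorname{Re}w|}$. Hence

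$$|1-\tanh^{2N}w|\le\min\{2,\,4Ne^{-2|\operatorname{Re}w|}\}.$$

Shifting the inversion integral to $\operatorname{Im}\omega=\pm\pi\sqrt N/4$ gives

$$|p(z)|\le KN^{3/2}(\log N)^3e^{-\pi\sqrt N|z|/4}.$$

Thus $\int e^{\sqrt N|z|/2}|p(z)|\,dz\le KN\log^3N$.

Define $\nu=\sum_{k\ge0}\beta^kp^{*k}/k!$, where the term $k=0$ is the unit mass at 0. The weight $e^{\sqrt N|z|/2}$ is submultiplicative, so

$$\int e^{\sqrt N|z|/2}|\nu|(dz)\le\exp(K\beta N\log^3N)\le K. \tag{A.3}$$

For $|z|\le\sqrt N/2$, (A.3) and the inequalities $\beta\le\frac12$, $\beta N\le1$ give

$$(|\nu|*\phi_1)(z)\le\phi_1(z)\int e^{zy}|\nu|(dy)\le K\phi_1(z)\le K\phi_{1-\beta}(z).$$

By (A.3) and Markov's inequality, the mass of $|\nu|*\phi_1$ on $|z|>\sqrt N/2$ is at most $Ke^{N/8-N/4}$. This proves (A.2).

Since $\hat\nu=e^{\beta\hat p}$, the Fourier transform of $\nu*\phi_1-\phi_{1-\beta}$ is

$$e^{-(1-\beta)\omega^2/2}\big[\exp\{-\tfrac12\beta\omega^2\tanh^{2N}(\omega/\sqrt N)\}-1\big].$$

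Considering $|\omega|\le\sqrt N$ and $|\omega|>\sqrt N$ separately shows that its modulus is at most $\omega^2e^{-\omega^2/8}e^{-N/8}$. Therefore $|\nu*\phi_1-\phi_{1-\beta}|\le Ke^{-N/8}$ everywhere. Integrate this bound over $|z|\le\sqrt N/2$. Outside that interval, each of the two functions has $L^1$ norm at most $Ke^{-N/8}$. This proves (A.1). ∎

The second lemma uses a standard interpolation argument; compare Chernozhukov, Chetverikov, and Kato (2013). It is essential here that the constants do not depend on the dimension. For a smooth function $F$ let $|F|_k=\sup_y\sum_{j_1,\dots,j_k}|\partial_{j_1}\cdots\partial_{j_k}F(y)|$. For a vector or matrix, $\|\cdot\|_\infty$ is the largest absolute entry.

**Lemma A.2.** Let $(S_0,S)=\sum_{i=1}^n\zeta_i$, where the $\zeta_i$ are independent, identically distributed, bounded random vectors and $S_0$ is scalar (possibly 0). Put $M_3=nE\|\zeta_1\|_\infty^3$.

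(a) If $D$ is a Bayes map with bound $B$, or an average of translates of one, and $|\theta|\le B$, then $|D|_k\le KB$ and $|(D-\theta)^2|_k\le KB^2$ for $k\le3$.

(b) If $Z\sim N(m,\Sigma)$, then

$$|EF(S)-EF(Z)|\le|F|_1\|ES-m\|_\infty+|F|_2\|\operatorname{cov}S-\Sigma\|_\infty+K|F|_3M_3 .$$

(c) $|\operatorname{cov}(S_0,F(S))|\le|F|_1\|\operatorname{cov}(S_0,S)\|_\infty+K|F|_2M_3$.

*Proof.* (a) The weights $\pi_j=w_je^{y_j}/\sum_iw_ie^{y_i}$ satisfy $\partial_i\pi_j=\pi_j(1_{i=j}-\pi_i)$. So a derivative of $\pi_j$ of order at most 3 is a signed sum of boundedly many products of weights and Kronecker deltas. Each product sums to 1 over all of its indices. This bounds $|D|_k$, and Leibniz's rule bounds $|(D-\theta)^2|_k$.

(b) At the cost of the first term, assume that $m=ES$. Take $Z$ independent of $S$. Let $\zeta$ be the centered contribution of $\zeta_1$ to $S$, and put

$$W_t=m+\sqrt t\,(S-m)+\sqrt{1-t}\,(Z-m).$$

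Gaussian integration by parts gives

$$\frac d{dt}EF(W_t)=\frac n{2\sqrt t}E[\zeta\cdot\nabla F(W_t)]-\frac12\sum_{j,k}\Sigma_{jk}E\,\partial_j\partial_kF(W_t).$$

Expand $\nabla F$ to first order about $W_t-\sqrt t\,\zeta$, which is independent of $\zeta$. After taking expectations, move the argument of the second derivatives back to $W_t$. The first term on the right becomes

$$\tfrac12\sum_{j,k}\operatorname{cov}(S_j,S_k)\,E\,\partial_j\partial_kF(W_t),$$

with an error of at most $K|F|_3M_3$ from the two steps. Now integrate over $0<t<1$.

(c) Let $\zeta^0$ be the centered contribution of $\zeta_1$ to $S_0$. The covariance equals $nE[\zeta^0F(S)]$. Expand $F$ to first order about $S-\zeta$, which is independent of $\zeta_1$. The constant term has expectation 0. The linear term and the remainder give the two terms of the bound. ∎
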